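# A SHARP GENERIC ERROR BOUND FOR GENERALIZED NASH EQUILIBRIUM PROBLEMS WITH A SHARED SEMI-INFINITE CONSTRAINT ON AN INTERVAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized Nash equilibrium problems with $N$ players, $C^\infty$ data, and a shared constraint $g(x,t)\le 0$ for all $t\in[0,1]$. We prove that, for almost all perturbations from a fixed finite-dimensional space, the $\varepsilon$-equilibria in any bounded set lie within distance $O(\varepsilon^{1/(N+1)})$ of the set of Fritz John (FJ) points as $\varepsilon\downarrow0$. The exponent depends neither on the number of variables nor on the degeneracy of the active indices. If every player has at least six variables, there is an open set of games on which it cannot be improved. For finitely many shared constraints, in contrast, the exponent $1/2$ is generically valid for every $N$. We also describe a Newton-type method with convex semi-infinite subproblems. Generically, it converges locally quadratically near every solution of the FJ system, even where the reduction ansatz fails, provided that it uses the right number of nodes and the right endpoint nodes.

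*Key words and phrases.* Generalized Nash equilibrium problem, semi-infinite constraint, Fritz John system, Hölder error bound, genericity, quadratic convergence.

## 1. INTRODUCTION

We deal with a generalized Nash equilibrium problem (GNEP) in which $N\ge2$ players share a continuum of constraints. The problem of player $\nu$ is

$$\theta_\nu(x^\nu,x^{-\nu})\to\min_{x^\nu}\quad\text{s.t.}\quad g(x^\nu,x^{-\nu},t)\le0\quad\text{for all }t\in T:=[0,1]. \tag{1.1}$$

Here, $x^\nu\in\mathbb R^{n_\nu}$ is the player's own block of $x\in\mathbb R^n$, and $x^{-\nu}$ stands for the other blocks. The functions $\theta_\nu:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\times\mathbb R\to\mathbb R$ are of class $C^\infty$. No convexity is assumed. Such constraints arise if a common capacity or safety requirement has to be met during a whole time interval. A feasible point $x$ is an *$\varepsilon$-equilibrium* if no player can gain more than $\varepsilon$ by a feasible unilateral deviation, and an *equilibrium* if this holds with $\varepsilon=0$.

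For finitely many shared constraints, the generic situation is well understood. Dorsch, Jongen, and Shikhman [4] described the structure of the set of Fritz John (FJ) points, which are typically nonisolated. Fischer and Herrich [6] showed that the FJ system generically satisfies Lipschitzian error bounds, and deduced local quadratic convergence of Newton-type methods. Because of $\min\{a,b\}\le\sqrt{ab}$, such bounds place $\varepsilon$-equilibria within distance $O(\varepsilon^{1/2})$ of an FJ point, whatever the number of players. Error bounds under explicit regularity assumptions are given in [3, 5, 11], and stability under conic constraints is studied in [18].

Semi-infinite programs, where $N=1$, are usually treated by the reduction ansatz [8]. It requires the active indices to be nondegenerate maximizers of $g(x,\cdot)$, and it holds generically at FJ points [14]. See [13] for one-parametric families and [15, 17] for Newton-type methods. One might therefore expect the results of [6] to carry over to (1.1).

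We show that they do not, and we determine what replaces them. Generically, $\varepsilon$-equilibria in a bounded set are within distance

$$O\big(\varepsilon^{1/(N+1)}\big)$$

of an FJ point (Corollary 4.2). If $n_\nu\ge6$ for all $\nu$, this order is attained on an open set of games, at equilibria that violate the reduction ansatz (Theorem 5.1). Hölder exponents at degenerate maximizers normally deteriorate with the order of degeneracy. The main difficulty is to prove that only the number of players matters here. We also recover generic local quadratic convergence by means of a suitable linearization (Theorem 3.3). We are not aware of earlier generic error bounds for semi-infinite GNEPs.

To make this precise, we introduce the FJ system. Let $z=(x,\xi,\lambda,\tau)$ consist of $x\in\mathbb R^n$, a list $\tau=(t_1,\dots,t_k)$ of *nodes* in $T$ with $k\ge0$, and multipliers $\xi\in\mathbb R^N$ and $\lambda=(\lambda^\nu_j)\in\mathbb R^{Nk}$. We put

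$$H(z):=\begin{pmatrix}\xi_\nu\nabla_{x^\nu}\theta_\nu(x)+\sum_j\lambda^\nu_j\nabla_{x^\nu}g(x,t_j)\\[2pt] \xi_\nu+\sum_j\lambda^\nu_j-1\end{pmatrix}_{\nu=1}^N .$$

The FJ system asks for a vector $z$ with pairwise distinct nodes such that

$$H(z)=0,\quad \xi\ge0,\quad\lambda\ge0,\quad g(x,\cdot)\le0\text{ on }T,\quad g(x,t_j)=0\ \ (j=1,\dots,k). \tag{1.2}$$

The $x$-parts of its solutions, for all $k$, form the set $X$ of *FJ points*. By John's theorem [12], $X$ contains all equilibria. Conversely, an FJ point is an equilibrium if the players' problems at this point are convex and satisfy Slater's condition. When convenient, we identify $\lambda^\nu$ with the measure that has mass $\lambda_j^\nu$ at $t_j$.

Genericity is understood in the sense of prevalence [10]. We consider the perturbed functions

$$\theta_\nu(x)+c_\nu^\top x^\nu,\qquad g(x,t)+a(t)+b(t)^\top x, \tag{1.3}$$

where $c_\nu\in\mathbb R^{n_\nu}$, and where $a$ and the components of $b$ are polynomials of degree less than $(n+1)(n+2)$. A property is *generic* if, for every game, it holds for Lebesgue almost all $(a,b,c)$. These perturbations preserve convexity in $x$.

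Section 2 contains the core of the argument, an error bound for a nonnegative polynomial and $N$ measures. In Section 3, we transfer it to the FJ system under a rank condition and analyze the Newton-type method. Section 4 shows that the rank condition is generic, and Section 5 proves sharpness.

A few conventions are used throughout. Vector norms are Euclidean, and the norm of a polynomial is that of its coefficient vector. Measures are nonnegative. An index $t\in T$ is *active* at $x$ if $g(x,t)=0$. Its *contact order* is then the smallest $\ell\ge1$ with $\partial_t^\ell g(x,t)\ne0$, or $\infty$ if there is none.

## 2. AN ERROR BOUND FOR NONNEGATIVE POLYNOMIALS

For a finite set $Y\subset\mathbb R$, a point $s\in\mathbb R$, and a polynomial $v$, we write

$$\pi(s,Y):=\prod_{y\in Y\setminus\{s\}}|s-y|,\qquad v[Y]:=\sum_{y\in Y}\frac{v(y)}{\prod_{y'\in Y\setminus\{y\}}(y-y')} .$$

The denominators in the divided difference $v[Y]$ have modulus $\pi(y,Y)$ and alternate in sign. If $\deg v<|Y|$, then $v[Y]$ is the coefficient of $s^{|Y|-1}$ in $v$. For $Y\subset[-1,1]$ and real or complex $v$ of bounded degree, $|v[Y]|$ is at most a constant times $\|v\|$.

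The following lemma is the source of the exponent.

**Lemma 2.1.** *Let $q,h_1,\dots,h_N$ be real polynomials with $q\ge0$ on $\mathbb R$, and let $Z\subset[-1,1]$ be a finite set of zeros of $q$. Let $\mu^1,\dots,\mu^N$ be finitely supported measures on $[-1,1]$ with sum $M$. Suppose that $L\ge1$ bounds the degrees and norms of the polynomials, the mass of $M$, and the cardinality of $Z\cup\operatorname{supp}M$. Assume that, for some $\delta>0$,*

*(a) $h_\nu\ge0$ on $Z$ and $q=-\delta h_\nu$ on $\operatorname{supp}\mu^\nu$ for all $\nu$,*

*(b) $\int v\,dM\ge-L\delta\|v\|$ for all polynomials $v$ with $\deg v\le L$ and $v\ge0$ on $Z$.*

*Then, $\int q\,dM\le C\delta^{1+1/N}$, where $C$ depends on $L$ and $N$ only.*

*Proof.* We write $\lesssim$ for inequalities up to factors depending on $L$ and $N$ only. Let $t\in\operatorname{supp}M$ maximize $M(\{t\})q(t)$, and put $\omega:=M(\{t\})$. We may assume $q(t)>0$, so that $t\notin Z$. It suffices to show

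$$(\omega q(t))^N\lesssim\delta^{N+1}. \tag{2.1}$$

*Step 1: An alternating set.* With $\beta:=\omega/(2L)$, consider the polynomials $v$ satisfying

$$v\ge0\text{ on }Z,\qquad v(t)\le-1,\qquad v\le\beta\text{ on }\operatorname{supp}M\setminus\{t\}. \tag{2.2}$$

By interpolation, there is one of degree less than $L$. Let $K$ be the smallest possible degree. On the polyhedron of solutions of degree at most $K$, the coefficient of $s^K$ does not vanish and thus has a constant sign $\varsigma$. Minimizing $\varsigma$ times this coefficient is a linear program with a solution $\bar v$ and a positive optimal value.

By linear programming duality and Carathéodory's theorem, the objective can be written as

$$v\mapsto\sum_{y\in Z'}w_yv(y)-\sum_{y\in A}w_yv(y).$$

Here, all $w_y$ are positive, the sets $Z'\subseteq Z$ and $A\subseteq\operatorname{supp}M$ index constraints that are active at $\bar v$, and the evaluation functionals involved are linearly independent. Hence, $Z'$ and $A$ are disjoint, and $S:=Z'\cup A$ has at most $K+1$ points. It has exactly $K+1$ points, since otherwise a monic polynomial of degree $K$ would vanish on $S$. Comparison with $\varsigma v[S]$ shows that $w_y=1/\pi(y,S)$ and that the points of $Z'$ and $A$ alternate along the real line.

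Since the optimal value is positive, we have $t\in A$ and $\beta\sum_{a\in A\setminus\{t\}}w_a<w_t$. Lagrange's formula on $S$ therefore yields $\|\bar v\|\lesssim w_t$. On the other hand, (2.2) gives $\int\bar v\,dM\le-\omega/2$, so that $\omega\lesssim\delta\|\bar v\|$ by (b). Altogether,

$$\omega\,\pi(t,S)\lesssim\delta\qquad\text{and}\qquad\omega\,\pi(t,S)\lesssim\pi(a,S)\quad\text{for all }a\in A\setminus\{t\}. \tag{2.3}$$

If the smallest point of $S$ belongs to $A$, we add $-2$ to $Z'$ and $S$. If the largest one belongs to $A$, we add $2$. These auxiliary points are omitted whenever a divided difference is formed. Their distances to $[-1,1]$-valued points lie in $[1,3]$, so they affect our estimates by constant factors only. Now, every $a\in A$ has neighbors $a^-<a<a^+$ in $S$, and both belong to $Z'$.

*Step 2: Splitting $S$ among the players.* Partition $A$ into possibly empty sets $A_\nu\subseteq\operatorname{supp}\mu^\nu$. After renumbering, $t\in A_1$. For distinct $a,b\in A$, let $b^a$ be the neighbor of $b$ on the side facing away from $a$. For $a\in A_\nu$, the set

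$$S_a:=\{a^-,a,a^+\}\cup\{b,\,b^a\mid b\in A_\nu\setminus\{a\}\}$$

alternates between $Z'$ and $A_\nu$. By (a), all nonzero terms of $h_\nu[S_a]$ have the same sign. As this divided difference is bounded, we obtain

$$q(a)\lesssim\delta\,\pi(a,S_a). \tag{2.4}$$

For $\nu\ge2$, put $\Pi_\nu:=\prod_{b\in A_\nu}|t-b|\,|t-b^t|$. Then, $\pi(t,S)=\pi(t,S_t)\,\Pi_2\cdots\Pi_N$. We claim that

$$\omega q(t)\lesssim\delta\,\Pi_\nu\qquad(\nu=2,\dots,N). \tag{2.5}$$

Multiplying these inequalities with $\omega q(t)\lesssim\omega\delta\,\pi(t,S_t)$, which is (2.4), gives $(\omega q(t))^N\lesssim\delta^N\omega\,\pi(t,S)$. Thus, (2.1) follows from (2.3) and (2.5).

*Step 3: Proof of (2.5).* Fix $\nu\ge2$ and put $Y:=Z'\cup A_\nu$. There is a complex polynomial $Q$ with $q=|Q|^2$ on $\mathbb R$. It has bounded norm and vanishes on $Z$. Since $Q[Y\cup\{t\}]$ is bounded,

$$\frac{|Q(t)|}{\pi(t,Y)}\lesssim1+\sum_{a\in A_\nu}\frac{|Q(a)|}{|a-t|\,\pi(a,Y)}. \tag{2.6}$$

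Suppose first that $1$ is the largest term on the right. Then, $q(t)\lesssim\pi(t,Z')^2\pi(t,A_\nu)^2$. Except for the two outermost ones, each point of $Z'$ is followed by a point of $A$ when moving away from $t$. Hence, $\pi(t,Z')\lesssim\pi(t,A)$, which means $\pi(t,Z')^2\lesssim\pi(t,S)$. Moreover, $\pi(t,A_\nu)^2\le\Pi_\nu$. So (2.5) follows from the first part of (2.3).

Otherwise, the largest term belongs to some $a\in A_\nu$. By symmetry, let $t<a$. With $\rho(y):=|y-t|/|y-a|$, inequality (2.6) and the second part of (2.3) read

$$q(t)\lesssim q(a)\prod_{y\in Y\setminus\{a\}}\rho(y)^2,\qquad\omega\lesssim\prod_{y\in S\setminus\{a,t\}}\rho(y)^{-1}.$$

We multiply them and use (2.4). With $B:=A\setminus(A_\nu\cup\{t\})$, the result is

$$\omega q(t)\lesssim\delta\Bigg(\prod_{y\in S_a\setminus\{a\}}|t-y|\Bigg)\Bigg(\rho(t^-)\prod_{b\in B}\frac{\rho(b^a)}{\rho(b)}\Bigg).$$

The first bracket is at most $\Pi_\nu$, because $|t-a^-|\le|t-a|$, $a^+=a^t$, and $|t-b^a|\le|t-b^t|$ for $b\in A_\nu\setminus\{a\}$.

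It remains to see that the second bracket is at most $1$. The function $\rho$ increases on $(t,a)$ and decreases on $(a,\infty)$. Hence, $\rho(b^a)\le\rho(b)$ for $b>t$. On $(-\infty,t)$, it is decreasing and less than $1$. Let $b_1>\dots>b_m$ be the points of $B$ to the left of $t$, and let $b_0:=t$. Then, $b_i<b_{i-1}^-<t$, and so

$$\rho(t^-)\prod_{i=1}^m\frac{\rho(b_i^-)}{\rho(b_i)}=\rho(b_m^-)\prod_{i=1}^m\frac{\rho(b_{i-1}^-)}{\rho(b_i)}\le1 .$$

This proves (2.5). □

We now turn the lemma into an error bound by a standard penalization argument in the spirit of Ekeland's principle. For a single measure, the next result is an instance of the Brøndsted–Rockafellar theorem [2]. Given $\ell$, let $m(\lambda):=(\int s^i\,d\lambda)_{i=0}^{\ell-1}$.

**Theorem 2.2.** *Let $I=[-1,1]$ or $I=[0,1]$, and let $\ell\ge1$. There are $c,C>0$, depending on $\ell$ and $N$ only, with the following property. Suppose that $p$ is a monic polynomial of degree $\ell$ with $p\ge0$ on $I$ and $\|p-s^\ell\|\le c$. Suppose further that $\lambda^1,\dots,\lambda^N$ are measures on $I$ of mass at most $2$ with*

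$$\sum_{\nu=1}^N\int p\,d\lambda^\nu\le\varepsilon^{N+1},\qquad0<\varepsilon\le c .$$

*Then, there are a monic polynomial $q$ of degree $\ell$ with $q\ge0$ on $I$ and measures $\mu^1,\dots,\mu^N$ supported on the zeros of $q$ in $I$ such that*

$$\|q-p\|+\sum_{\nu=1}^N\|m(\mu^\nu)-m(\lambda^\nu)\|\le C\varepsilon .$$

*Proof.* A constant $\kappa>0$ will be fixed below. Over all monic $q$ of degree $\ell$ that are nonnegative on $I$ and all measures $\mu^\nu$ on $I$, we minimize $f^{1/(N+1)}+\kappa^2D^2/\varepsilon$, where

$$f:=\sum_\nu\int q\,d\mu^\nu,\qquad D^2:=\|q-p\|^2+\sum_\nu\|m(\mu^\nu)-m(\lambda^\nu)\|^2 .$$

A minimizer exists by weak compactness, and comparison with $(p,\lambda)$ gives $D\le\varepsilon/\kappa$. We take $c$ so small, depending on $\kappa$, that $\|q\|\le2$, all complex roots of $q$ have modulus less than $1$, and all $\mu^\nu$ have mass at most $3$. It remains to show $f=0$.

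Assume $f>0$. Put $\delta:=2\kappa(N+1)f^{N/(N+1)}$ and $M:=\sum_\nu\mu^\nu$, and let $Z$ be the zero set of $q$ in $I$. Let $h_\nu$ be the polynomial with coefficient vector $\kappa(m(\mu^\nu)-m(\lambda^\nu))/\varepsilon$. Then, $\|h_\nu\|\le1$. Optimality with respect to adding a point mass to $\mu^\nu$ and to scaling $\mu^\nu$ yields

$$q+\delta h_\nu\ge0\text{ on }I,\qquad\int(q+\delta h_\nu)\,d\mu^\nu=0 .$$

This implies (a) of Lemma 2.1, as well as $f=O(\delta)$. Since $q+\delta h_\nu$ is monic of degree $\ell$, the support of $\mu^\nu$ has at most $\ell$ points.

Next, let $v\ge0$ on $Z$ with $\deg v<\ell$. For any $\eta>0$, the polynomial $q+\sigma(v+\eta)$ is admissible for small $\sigma>0$. Optimality and $\eta\downarrow0$ give $\int v\,dM\ge-\delta\|v\|$. If $v\ge0$ on $Z$ has a higher but bounded degree, we write $v=v_1q+v_0$ with $\deg v_0<\ell$. Then, $v_0=v$ on $Z$, and

$$\int v\,dM\ge-\delta\|v_0\|-f\max_I|v_1|\ge-O(\delta)\|v\| .$$

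This is (b). The constants obtained so far do not depend on $\kappa$.

If $I=[-1,1]$, then $q\ge0$ on $\mathbb R$ and Lemma 2.1 applies. If $I=[0,1]$, we apply it to $q(s^2)$, $h_\nu(s^2)$, the set $\{s\mid s^2\in Z\}$, and the symmetric measures whose images under $s\mapsto s^2$ are the $\mu^\nu$. Assumption (b) is inherited by passing to the even part of a test polynomial. In both cases,

$$f\le C_1\delta^{1+1/N}=C_1\big(2\kappa(N+1)\big)^{1+1/N}f$$

with $C_1$ depending on $\ell$ and $N$ only. For sufficiently small $\kappa$, this is a contradiction. □

## 3. AN ERROR BOUND AND A NEWTON-TYPE METHOD FOR FJ SYSTEMS

The next condition refers to a solution $z^*$ of (1.2). It is modeled on [6, Condition 4], but admits degenerate active indices.

**Condition 1.** *Each node $t_j^*$ has a finite contact order $\ell_j$. Moreover, the Jacobian of*

$$z\mapsto\Big(H(z),\ \big(\partial_t^ig(x,t_j)\big)_{0\le i<\ell_j,\ 1\le j\le k}\Big) \tag{3.1}$$

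*at $z^*$ has full row rank. Here, derivatives are taken with respect to $x$, the multipliers that are positive at $z^*$, and the nodes that lie in $(0,1)$.*

We call a game *regular* if Condition 1 holds at all solutions of (1.2).

We need the preparation and division theorems of Malgrange and Mather [7, Chapter IV]. Let $F(x,s)$ be smooth and let $F(x^*,\cdot)$ have a zero of order $\ell$ at $0$. Then, near $(x^*,0)$, we have $F=uP$, where $u$ is smooth and nonzero and $P$ is a monic polynomial of degree $\ell$ in $s$. The coefficients of $P$ are smooth in $x$, and $P(x^*,s)=s^\ell$. Furthermore, every smooth function is locally the sum of a smooth multiple of $P$ and a polynomial in $s$ of degree less than $\ell$ with smooth coefficients.

We also use the following form of the implicit function theorem. Let $\Gamma_i\to\Gamma$ in $C^1$ near a zero $y^*$ of $\Gamma$, let $\Gamma'(y^*)$ have a right inverse $W$, and let $y_i\to y^*$. Then, for large $i$,

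$$\Gamma_i\text{ has a zero within distance }O(\|\Gamma_i(y_i)\|)\text{ of }y_i. \tag{3.2}$$

This follows by applying the contraction principle to $v\mapsto v-\Gamma_i(y_i+Wv)$.

For $z$ with $\xi,\lambda\ge0$ and any list of nodes in $T$, define

$$\gamma(z):=\max_{t\in T}\max\{0,g(x,t)\}+\sum_{\nu,j}\lambda_j^\nu|g(x,t_j)|,\qquad r(z):=\|H(z)\|+\gamma(z)^{1/(N+1)} .$$

**Theorem 3.1.** *Let the game be regular and let $U\subset\mathbb R^n$ be bounded. Then, there are $C,r_0>0$ such that*

$$\operatorname{dist}[x,X]\le C\Big(\|H(z)\|+\gamma(z)^{1/(N+1)}\Big)$$

*for all $z$ with $x\in U$, $\xi,\lambda\ge0$, and $r(z)\le r_0$, regardless of the number and the position of the nodes.*

*Proof.* Otherwise, there are $z_i$ with $x_i\in U$, $r_i:=r(z_i)\to0$, and $\operatorname{dist}[x_i,X]>i\,r_i$. In particular, $r_i>0$. Passing to a subsequence, we may assume $x_i\to x^*$, $\xi_i\to\xi^*$, and weak convergence of the measures $\lambda_i^\nu$.

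The point $x^*$ is feasible, and the limit measures are supported on its active indices. By Carathéodory's theorem, $x^*\in X$. Any active index can be appended to a solution of (1.2) with zero multipliers. So all active indices have finite contact order, and there are only finitely many, say $t_1^*,\dots,t_k^*$. With these nodes, the limit is a solution $z^*$ of (1.2).

*Step 1: Polynomial models.* Near $t_j^*$, we use the coordinate $t=t_j^*+\eta_js$, where $|\eta_j|>0$ is small and $\eta_j<0$ precisely if $t_j^*=1$. Let $I_j:=[-1,1]$ for interior nodes and $I_j:=[0,1]$ for endpoints. The preparation theorem gives

$$-g(x,t_j^*+\eta_js)=u_j(x,s)P_j(x,s),\qquad u_j>0,$$

for $x$ near $x^*$ and $|s|\le1$, where $P_j$ has degree $\ell_j$. On the part of $T$ not covered by the disjoint intervals $t_j^*+\eta_jI_j$, the function $g(x,\cdot)$ is uniformly negative for $x$ near $x^*$. There, $\lambda_i^\nu$ has mass $O(\gamma(z_i))$.

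Adding a constant of size $O(\gamma(z_i))$ makes $P_j(x_i,\cdot)$ nonnegative on $I_j$. Its integrals over $I_j$ with respect to the $\lambda_i^\nu$ are then $O(\gamma(z_i))=O(r_i^{N+1})$. Theorem 2.2 provides monic polynomials $q_{ij}\ge0$ on $I_j$ with $\|q_{ij}-P_j(x_i,\cdot)\|=O(r_i)$, and measures $\mu_{ij}^\nu$ on their zeros. The moments of order less than $\ell_j$ of $\mu^\nu_{ij}$ and of $\lambda_i^\nu|_{I_j}$ differ by $O(r_i)$.

The integral of $|P_j(x_i,\cdot)|$ is $O(r_i)$ for both measures. By the division theorem, their integrals of $\nabla_xg(x_i,\cdot)$ therefore differ by $O(r_i)$. Consequently, $H$ is still $O(r_i)$ after replacing each $\lambda_i^\nu$ by $\sum_j\mu_{ij}^\nu$.

*Step 2: Realizing the models.* We introduce unknowns $y=(x,\alpha,\sigma)$. The multiplier $\xi_{i,\nu}$ is scaled by $\alpha_\nu$. The measure $\mu_{ij}^\nu$ is scaled by $\alpha_j^\nu$ and shifted by $\sigma_j$ in the coordinate $s$, where $\sigma_j:=0$ is fixed for endpoints. Let $\Gamma_i(y)$ consist of the value of $H$ at $x$ with these multipliers and of the $\ell_j$ lower coefficients of

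$$P_j(x,\cdot+\sigma_j)-q_{ij}\qquad(j=1,\dots,k).$$

By Step 1, $\|\Gamma_i(x_i,1,0)\|=O(r_i)$.

We have $q_{ij}\to s^{\ell_j}$, and $\mu_{ij}^\nu$ converges weakly to the mass $\lambda_j^{*,\nu}$ at $s=0$. Thus, $\Gamma_i$ converges in $C^1$ to a map $\Gamma$ near its zero $y^*:=(x^*,1,0)$. By Leibniz' rule, the lower coefficients of $P_j(x,\cdot+\sigma_j)$ arise from the $t$-derivatives of $g$ of order less than $\ell_j$ at $(x,t_j^*+\eta_j\sigma_j)$ through an invertible triangular matrix that is smooth in $(x,\sigma_j)$. Both vectors vanish at $y^*$. Hence, Condition 1 implies that $\Gamma'(y^*)$ is surjective.

By (3.2), $\Gamma_i$ has a zero $(x_i',\alpha,\sigma)$ with $\|x_i'-x_i\|=O(r_i)$, $\alpha\to1$, and $\sigma\to0$. The roots of $q_{ij}$ tend to $0$, so that $q_{ij}$ is nonnegative on $\mathbb R$ for interior nodes and on $\mathbb R_+$ for endpoints. Therefore, $x_i'$ is feasible, and the shifted measures are supported on its active indices. This means $x_i'\in X$, a contradiction. □

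**Corollary 3.2.** *Let the game be regular and let $U\subset\mathbb R^n$ be bounded. Then, there are $C,\varepsilon_0>0$ such that $\operatorname{dist}[x,X]\le C\varepsilon^{1/(N+1)}$ for all $\varepsilon\in(0,\varepsilon_0]$ and all $\varepsilon$-equilibria $x\in U$.*

*Proof.* Fix $\nu$ and suppress $x^{-\nu}$. On the feasible set of player $\nu$, the function $\theta_\nu$ is bounded below by $\theta_\nu(x^\nu)-\varepsilon$. Hence, $\theta_\nu+\|\cdot-x^\nu\|^2$ has a minimizer $y$ on this set, and $\|y-x^\nu\|^2\le\varepsilon$. Take normalized FJ multipliers and nodes for $y$ and put $\mathcal L:=\xi_\nu\theta_\nu+\sum_j\lambda_j^\nu g(\cdot,t_j)$. Then, $\nabla\mathcal L=O(\sqrt\varepsilon)$ on the segment from $y$ to $x^\nu$. It follows that

$$\sum_j\lambda_j^\nu|g(x^\nu,t_j)|=\xi_\nu\big(\theta_\nu(x^\nu)-\theta_\nu(y)\big)+\mathcal L(y)-\mathcal L(x^\nu)\le O(\varepsilon).$$

Collecting the nodes of all players, we get $z$ with $\|H(z)\|=O(\sqrt\varepsilon)$ and $\gamma(z)=O(\varepsilon)$. Now apply Theorem 3.1. □

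We turn to the computation of FJ points. Fix a solution $z^*$ of (1.2) with $k$ nodes. Nodes of $z^*$ at the endpoints of $T$ are kept fixed and are no longer counted as variables. For the interior nodes, choose smooth functions $\chi_j$ with disjoint compact supports in $(0,1)$ and $\chi_j=1$ near $t_j^*$. For a step $\Delta=(\Delta x,\Delta\xi,\Delta\lambda,\Delta\tau)$, let

$$(G_z\Delta)(t):=\nabla_xg(x,t)^\top\Delta x+\partial_tg(x,t)\sum_j\chi_j(t)\Delta t_j .$$

The last term linearizes a deformation of the index set that carries the nodes along. The method passes from $z$ to $z+\Delta$, where $\Delta$ solves the strongly convex problem

$$\begin{aligned}\|\Delta\|^2\to\min\quad\text{s.t.}\quad&H(z)+H'(z)\Delta=0,\quad\xi+\Delta\xi\ge0,\quad\lambda+\Delta\lambda\ge0,\\&g(x,\cdot)+G_z\Delta\le0\text{ on }T,\text{ with equality at }t_1,\dots,t_k.\end{aligned} \tag{3.3}$$

This follows the pattern of Robinson's Newton method for inclusions [16]. Contact orders are not used, and the nodes need not exhaust the active indices.

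**Theorem 3.3.** *Let the game be regular, and let $z^*$ and the $\chi_j$ be as above. For every starting point sufficiently close to $z^*$, the method (3.3) is well-defined and converges Q-quadratically to a solution of (1.2).*

*Proof.* For small $\sigma$, the map $\varphi_\sigma(t):=t+\sum_j\chi_j(t)\sigma_j$ is a diffeomorphism of $T$. In $\mathcal Y:=\mathbb R^{n+N}\times\mathbb R^{N+Nk}\times C^2(T)$, consider the closed convex cone

$$\mathcal K:=\{0\}\times\mathbb R_+^{N+Nk}\times\{w\mid w\ge0,\ w(t_1^*)=\dots=w(t_k^*)=0\}.$$

The constraints of (3.3) are equivalent to $F(z)+J(z)\Delta\in\mathcal K$, where

$$F(z):=\big(H(z),(\xi,\lambda),-g(x,\cdot)\circ\varphi_{\tau-\tau^*}\big),\quad J(z)\Delta:=\big(H'(z)\Delta,(\Delta\xi,\Delta\lambda),-(G_z\Delta)\circ\varphi_{\tau-\tau^*}\big).$$

Both $F$ and $J$ are Lipschitz continuous near $z^*$. There, $R(z):=\operatorname{dist}[F(z),\mathcal K]$ vanishes exactly at the solutions of (1.2).

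We verify Robinson's constraint qualification at $z^*$. It requires that, for every $y=(y_1,y_2,y_3)\in\mathcal Y$, there are $\Delta$ and $\varrho\ge0$ with $J(z^*)\Delta-y+\varrho F(z^*)\in\mathcal K$, see [1, Proposition 2.95].

For each index $t$ that is active at $x^*$, let $d_t:=2$ if $t$ is an interior node, $d_t:=1$ if it is an endpoint node, and $d_t:=0$ if it is not a node. We apply Condition 1 to $z^*$ extended by all remaining active indices with zero multipliers. To first order, moving an appended index changes neither $H$ nor the value of $g$ at it, so these variables are not needed below.

For the multipliers vanishing at $z^*$, set the components of $\Delta$ equal to those of $y_2$. By Condition 1, the other components can be chosen such that $H'(z^*)\Delta=y_1$ and such that $v:=-G_{z^*}\Delta-y_3$ has the following properties at each active $t$. Its derivatives of order less than $d_t$ vanish. If the contact order exceeds $d_t$, its inward derivative of order $d_t$ is positive. In the latter case, $v\ge0$ near $t$. In the remaining case, $|v|$ is bounded by a multiple of $-g(x^*,\cdot)$ near $t$. Hence, $v-\varrho g(x^*,\cdot)\ge0$ on $T$ for large $\varrho$, and the constraint qualification holds.

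Robinson's stability theorem [1, Theorem 2.87] now states that, for $z$ near $z^*$, the distance of $0$ to $\{\Delta\mid F(z)+J(z)\Delta\in\mathcal K\}$ is $O(R(z))$. Thus, (3.3) has a unique solution, and $\|\Delta\|=O(R(z))$.

The function $w:=-g(x,\cdot)-G_z\Delta$ is nonnegative and vanishes at $t_1,\dots,t_k$. By Taylor's formula,

$$\|g(x+\Delta x,\cdot)\circ\varphi_{\Delta\tau}+w\|_{C^2(T)}+\|H(z+\Delta)\|=O(\|\Delta\|^2).$$

We compose the function in the first term with $\varphi_{\Delta\tau}^{-1}\circ\varphi_{\tau+\Delta\tau-\tau^*}$, which maps $t_j^*$ to $t_j$. This yields $R(z+\Delta)=O(R(z)^2)$.

By induction, the iterates $z^i$ stay near $z^*$ and converge to a zero $\bar z$ of $R$, with $\|z^i-\bar z\|=O(R(z^i))$. Since $R$ is Lipschitz continuous, we conclude $\|z^{i+1}-\bar z\|=O(R(z^i)^2)=O(\|z^i-\bar z\|^2)$. □

## 4. GENERICITY OF THE RANK CONDITION

We use the parametric transversality theorem [9, Chapter 3]. If $0$ is a regular value of a smooth map $\Gamma(z,p)$ with a finite-dimensional parameter $p$, then it is a regular value of $\Gamma(\cdot,p)$ for almost all $p$.

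**Theorem 4.1.** *For every game and almost all $(a,b,c)$, the perturbed game (1.3) is regular.*

*Proof.* Fix $k\le n+1$ and positive integers $\ell_j\le n+2$. Prescribe which nodes are endpoints, and let the others vary over distinct points of $(0,1)$. By Hermite interpolation, the map

$$(x,\tau)\mapsto\big(\partial_t^ig(x,t_j)\big)_{0\le i<\ell_j,\ 1\le j\le k}$$

of the perturbed game has a surjective derivative with respect to $a$. For almost all perturbations, it can therefore vanish only if $\sum_j\ell_j\le n+k_0$, where $k_0$ is the number of interior nodes.

Taking $k=1$ and $\ell_1=n+2$ shows that all contact orders are at most $n+1$. Taking $k=n+1$, with $\ell_j=2$ for interior nodes and $\ell_j=1$ for endpoints, shows that a feasible point has at most $n$ active indices.

Now prescribe in addition, for each player, a nonempty set of multipliers that are positive, and fix the others at zero. We claim that (3.1) is a submersion as a function of the free variables and $(a,b,c)$. The normalization equations can be varied arbitrarily through the positive multipliers. The stationarity equations can be varied arbitrarily through $c$ and the values $b(t_j)$, without affecting the normalizations. The remaining components can be varied arbitrarily through $a$, without affecting $H$. This proves the claim.

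So, for almost all perturbations, $0$ is a regular value of each of these finitely many maps. By the first part, they cover all solutions of (1.2). □

Together with Section 3, this gives our main result.

**Corollary 4.2.** *For every game (1.1) with $C^\infty$ data and almost all perturbations (1.3), the conclusions of Theorem 3.1, Corollary 3.2, and Theorem 3.3 hold. In particular, as $\varepsilon\downarrow0$, the $\varepsilon$-equilibria in any bounded set lie within distance $O(\varepsilon^{1/(N+1)})$ of the set of FJ points.*

## 5. SHARPNESS OF THE EXPONENT

We call two games *$\eta$-close* if their defining functions differ by at most $\eta$ in all derivatives of order at most $2N+2$ for $\|x\|\le1$, $t\in T$, and in the second derivatives with respect to $x$ on $\mathbb R^n\times T$. The games that are $\eta$-close to a given one include a Whitney neighborhood of it and all its sufficiently small perturbations (1.3).

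**Theorem 5.1.** *Let $n_\nu\ge6$ for all $\nu$. Then, there are $\eta>0$ and a game, with each $\theta_\nu$ quadratic and strongly convex in $x^\nu$ and with $g$ affine in $x$, such that every $\eta$-close game has the following properties. It has an equilibrium $x^*$ with an active index of contact order $2N+2$. Moreover, there are $c>0$ and, for all small $\varepsilon>0$, $\varepsilon$-equilibria $x_\varepsilon$ with $x_\varepsilon\to x^*$ and*

$$\operatorname{dist}[x_\varepsilon,X]\ge c\,\varepsilon^{1/(N+1)} .$$

*Proof. Step 1: The game.* Fix distinct $\bar t_1,\dots,\bar t_4\in(0,1)$ and let $e_1,e_2,\dots$ be the unit vectors of $\mathbb R^{n_\nu}$. We put

$$\theta_\nu(x):=\tfrac12\|x^\nu-e_1-\dots-e_4\|^2,\qquad g(x,t):=b(t)^\top x-(t-\bar t_1)^{2N+2}\prod_{j=2}^4(t-\bar t_j)^2 .$$

Let $E\subset\mathbb R^n$ be spanned by the first four coordinate directions of all players. The polynomial map $b=(b^1,\dots,b^N)$ is chosen by Hermite interpolation such that

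- $b^\nu(\bar t_j)=e_j$ for $j=1,\dots,4$,
- $(b^\nu)'(\bar t_1)=e_5$, and $(b^\nu)'(\bar t_j)=0$ for $j=2,3,4$,
- the sixth component of $(b^\nu)''(\bar t_1)$ equals $1$,
- the projections of $b(\bar t_1),\dots,b(\bar t_4),b''(\bar t_1),\dots,b^{(2N+1)}(\bar t_1)$ onto $E$ are linearly independent.

The last requirement can be met since $2N+4\le4N=\dim E$. Consider the system

$$\begin{aligned}&\nabla_{x^\nu}\theta_\nu(x)+\sum_{j=1}^4\mu_j^\nu\nabla_{x^\nu}g(x,t_j)=0\quad(\nu=1,\dots,N),\\&g(x,t_j)=\partial_tg(x,t_j)=0\quad(j=2,3,4),\qquad\partial_t^ig(x,t_1)=0\quad(i=0,\dots,2N+1).\end{aligned} \tag{5.1}$$

It is solved by $x=0$, $\mu_j^\nu=1$, $t_j=\bar t_j$, and its Jacobian at this point is surjective. Indeed, the first group of equations is surjective with respect to $x$, and its kernel is given by $\Delta x^\nu=-\sum_j\Delta\mu_j^\nu e_j-\Delta t_1e_5$. On this kernel, the derivative of $\partial_tg(x,t_1)$ is $-N\Delta t_1$, and that of $\partial_tg(x,t_j)$ is a nonzero multiple of $\Delta t_j$ for $j\ge2$. For $\Delta\tau=0$, the vector $\Delta x$ ranges over $E$, where the remaining $2N+4$ equations are independent.

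For small $\eta$, every $\eta$-close game thus has a nearby solution $(x^*,\mu^*,\tau^*)$ of (5.1) with surjective Jacobian. We fix such a game. By Taylor's formula, $x^*$ is feasible, its active indices are $t_1^*,\dots,t_4^*$, and their contact orders are $2N+2,2,2,2$. For each $\nu$, the six vectors

$$\nabla_{x^\nu}g(x^*,t_j^*)\ \ (j=1,\dots,4),\qquad\partial_t\nabla_{x^\nu}g(x^*,t_1^*),\qquad\partial_t^2\nabla_{x^\nu}g(x^*,t_1^*) \tag{5.2}$$

are linearly independent. For multipliers in $[0,2]$ and any four nodes, the Lagrangian of player $\nu$ is convex in $x^\nu$. Hence, $x^*$ is an equilibrium.

*Step 2: Approximate equilibria.* Near $(x^*,t_1^*)$, write $-g=uP$ with $u>0$ and $P$ monic of degree $2N+2$ in $t$. Choose distinct numbers $a_1,\dots,a_N$ with $\sum_\nu a_\nu=0$ and $\sum_\nu a_\nu^2<2$. For $h\ge0$, we modify (5.1) in two ways. In the stationarity equation of player $\nu$, the node $t_1$ is replaced by $t^\nu:=t_1+ha_\nu$. The last $2N+2$ equations are replaced by the polynomial identity

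$$P(x,t_1+s)=s^{2N-2}(s^2-h^2)^2 . \tag{5.3}$$

For $h=0$, the new system has the solution $(x^*,\mu^*,\tau^*)$. Its Jacobian there is surjective, by the triangular transformation used for Theorem 3.1. By (3.2), there are solutions $(x_h,\mu_h,\tau_h)\to(x^*,\mu^*,\tau^*)$ as $h\downarrow0$. We omit the subscript $h$ at the nodes.

The point $x_h$ is feasible, and $x_h^\nu$ minimizes the Lagrangian of player $\nu$ with nodes $t^\nu,t_2,t_3,t_4$. By (5.3), $|g(x_h,t^\nu)|=O(h^{2N+2})$. Weak duality shows that $x_h$ is a $C_0h^{2N+2}$-equilibrium for some $C_0>0$. It therefore suffices to prove $\liminf_{h\downarrow0}\operatorname{dist}[x_h,X]/h^2>0$.

*Step 3: The distance to $X$.* Suppose that, along a sequence $h\downarrow0$, there are $x_h'\in X$ with $\|x_h'-x_h\|=o(h^2)$. The active indices of $x_h'$ approach $\{t_1^*,\dots,t_4^*\}$. For $j\ge2$, an active index near $t_j^*$ equals $t_j+o(h^2)$, because a nondegenerate local maximizer depends smoothly on $x$.

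Fix $\nu$. By (5.2), there are bounded vectors $y_h$ such that $\psi(t):=y_h^\top\nabla_{x^\nu}g(x_h,t)$ satisfies

$$\psi(t_2)=\psi(t_3)=\psi(t_4)=\psi(t^\nu)=\psi'(t^\nu)=0,\qquad\psi''(t^\nu)=2 .$$

Then, $\psi(t)\ge\frac12(t-t^\nu)^2$ on a fixed small neighborhood $V$ of $t_1^*$. Stationarity at $x_h$ gives $y_h^\top\nabla_{x^\nu}\theta_\nu(x_h)=0$. Let $\lambda_h^\nu$ be an FJ multiplier measure of player $\nu$ at $x_h'$. Multiplying the corresponding stationarity equation by $y_h$, we find

$$\int_V(t-t^\nu)^2\,d\lambda_h^\nu=o(h^2).$$

Again by (5.2), the normalized FJ multipliers at $x^*$ are unique, and they put positive mass on $t_1^*$. So $\lambda_h^\nu(V)$ is bounded away from zero. It follows that $x_h'$ has an active index $t^\nu+o(h)$.

This holds for every $\nu$. The polynomial $s\mapsto P(x_h',t_1+s)$ is nonnegative on $\mathbb R$, since $x_h'$ is feasible and all its roots tend to $0$. It therefore has $N$ distinct roots $ha_\nu+o(h)$ of multiplicity at least two, and its two remaining roots are of the form $\zeta,\bar\zeta$. Its coefficients differ from those in (5.3) by $o(h^2)$. Thus, its roots have sum $o(h^2)$ and sum of squares $4h^2+o(h^2)$. The first fact and $\sum_\nu a_\nu=0$ imply $\operatorname{Re}\zeta=o(h)$. The second one then yields

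$$4h^2+o(h^2)=2h^2\sum_\nu a_\nu^2+2\operatorname{Re}(\zeta^2)\le2h^2\sum_\nu a_\nu^2+o(h^2),$$

which contradicts $\sum_\nu a_\nu^2<2$. □

At the nodes used for $x_h$, the derivative $\partial_tg$ is $O(h^{2N+1})$. Thus, adding lower-level stationarity to the residual, as is common in semi-infinite programming, does not restore a Lipschitzian error bound. This is consistent with Theorem 3.3. In (3.3), the players use common and separated nodes, whereas $x_h$ is certified by $N$ nodes that merge as $h\downarrow0$.

Two questions are left open. The best generic exponent may be larger if some players have fewer than six variables. Moreover, Lemma 2.1 relies on the ordering of the real line and on the factorization $q=|Q|^2$, so that our proof does not cover index sets of higher dimension.
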